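\documentclass[11pt,fleqn,amsmath,amssymb,physrev]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kc}{K_\mathrm{c}}
\newcommand{\epf}{E_\mathrm{pf}}
\newcommand{\re}{\mathrm{Re}\,}
\DeclareMathOperator{\tr}{Tr}
\newenvironment{result}[1]{\par\medskip\noindent\textbf{#1}\ \itshape}{\par\medskip}

\begin{document}

\title{Bifurcations of globally coupled oscillators under feedback\\
from one change of variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global feedback can synchronize, desynchronize, or quench a population of
oscillators. For Sakaguchi--Kuramoto oscillators with Lorentzian frequencies,
Ozawa and Kori classified these transitions in the planar Ott--Antonsen
equation, using three separate normal-form computations and a nullcline
analysis. We give a shorter proof of their analytical classification. The
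substitution $r\mapsto r/(1-|r|^2)$ for the order parameter makes the coupling
and the feedback linear. The bifurcations can then be read from two rational
functions of $|r|^2$ and one cubic term. We make the nondegeneracy conditions
explicit and correct one misprinted constant. When the coupling strength $K$
and phase lag $\beta$ satisfy $1+K\sin\beta\ge0$, we also prove two properties
previously supported by numerics: the oscillation-death state of largest
amplitude is stable above its threshold, and there is at most one periodic
orbit, which is hyperbolic and attracting.
\end{abstract}
\maketitle

\section{Introduction}

Interacting oscillators often develop a common rhythm
\cite{Kuramoto1984,Pikovsky2001}, and feeding the mean field back to the
population is a natural way to control it. Such feedback can destroy the
coherence of the oscillators \cite{Rosenblum2004} or bring them to rest
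\cite{Franci2012}. To choose the feedback, one needs to know where each of
these transitions occurs and whether it is continuous.

Ozawa and Kori \cite{OK} answered this question for the Sakaguchi--Kuramoto
model \cite{Sakaguchi1986} with linear feedback. Their main analytical result
is a classification of the bifurcations of the Ott--Antonsen equation
\cite{Ott2008} for this model. The Hopf bifurcation of the asynchronous state
is always supercritical. Its pitchfork bifurcation is subcritical under an
explicit bound. The bifurcation curves of the oscillation-death states have
explicit parametrizations, and the type of the codimension-two point is fixed
by the sign of one frequency. The proof uses a center-manifold reduction, a
Hopf normal form, a nullcline analysis, and a Takens--Bogdanov normal form,
each in its own coordinates (Appendices B--E of Ref.~\cite{OK}).

Equations of the same form arise when the coupling breaks rotational symmetry
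\cite{Chandrasekar2020,Manoranjani2021,Buzanello2022}. These studies combine
linear stability analysis with numerics, and we know of no later proof of the
nonlinear results of Ref.~\cite{OK}. One step used below, eliminating the
phase from the fixed-point equations by adding squares, appears in
Refs.~\cite{Chandrasekar2020,Manoranjani2021}.

Here we derive the classification from a single change of variable. Up to a
constant factor, it is the classical passage from the Poincar\'e disk to the
hyperboloid; hyperbolic geometry was applied to identical Kuramoto oscillators
by Chen, Engelbrecht, and Mirollo \cite{Chen2017}. In the new variable the
nonlinearity is rotationally symmetric and does not depend on the coupling or
the feedback. We obtain (i) the classification of Ref.~\cite{OK}, stated as
results (a)--(f) in Sec.~\ref{sec:bif}; (ii) a description of the global
dynamics when $1+K\sin\beta\ge0$, which includes the case $\beta=0$ of the
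phase diagrams in Ref.~\cite{OK}; and (iii) the optimal feedback parameters.
The proof of (i) occupies Secs.~\ref{sec:change} and \ref{sec:bif} and uses
neither (ii) nor the appendices.

\section{Model}

The model of Ref.~\cite{OK} is
\begin{align}
 \frac{d\theta_j}{dt}=\omega_j+KR\sin(\Theta-\theta_j+\beta)
 +ER\cos(\Theta-\delta)\sin\theta_j,
\end{align}
where $r=Re^{\ii\Theta}=N^{-1}\sum_{j=1}^Ne^{\ii\theta_j}$. The frequencies
are Lorentzian with center $1$ and half-width $\gamma>0$. Throughout,
$K\ge0$, $|\beta|<\pi/2$, and $E>0$. For $N\to\infty$, the Ott--Antonsen
reduction \cite{Ott2008} gives
\begin{align}
 \frac{dr}{dt}=(-\gamma+\ii)r+h-\bar hr^2,\qquad
 h=\frac K2e^{\ii\beta}r-\frac E2\re(re^{-\ii\delta}).
 \label{eq:OA}
\end{align}
All our results, like the analytical results of Ref.~\cite{OK}, concern this
equation. Orbits starting on $|r|=1$ enter the open unit disk at once, so we
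take $|r|<1$. The fixed point $r=0$ is the asynchronous state, a limit cycle
around it is the synchronously oscillating state, and a nonzero fixed point
is an oscillation-death state.

We keep the notation
\begin{align}
 \Lambda=-\gamma+\frac K2\cos\beta,\quad
 \Omega=1+\frac K2\sin\beta,\quad
 \Omega'=1+K\sin\beta,\quad
 \kc=\frac{2\gamma}{\cos\beta},
\end{align}
and put $\lambda=\Lambda+\ii\Omega$, $\eps=E/4$, and $f=\eps e^{-\ii\delta}$.
The complex number $f$ carries both feedback parameters.

\section{Macroscopic states under feedback}

\subsection{Change of variable}\label{sec:change}

Let $s=|r|^2$. The term $\bar hr^2$ cancels in the derivative
\begin{align}
 \frac{d}{dt}\frac{r}{1-s}
 =\frac{dr/dt+r^2\,d\bar r/dt}{(1-s)^2}
 =\frac{[-\gamma(1+s)+\ii(1-s)]r+(1-s^2)h}{(1-s)^2}.
\end{align}
We therefore set
\begin{align}
 z=x+\ii y=e^{\ii(\pi/4-\delta/2)}\frac{r}{1-s},\qquad d\tau=(1+s)\,dt.
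\end{align}
This is a diffeomorphism of the disk onto the plane with a positive change of
time, so it preserves orbits, stability, and bifurcation types. A dot denotes
$d/d\tau$. Since $h=(\frac K2e^{\ii\beta}-f)r-\bar f\bar r$,
Eq.~\eqref{eq:OA} becomes
\begin{align}
 \dot z=(A+\ii B)z-\ii\eps\bar z,\qquad A(s)+\ii B(s)=m(s)-f,
 \label{eq:z}
\end{align}
where
\begin{align}
 m(s)=m_1+\ii m_2=\frac K2e^{\ii\beta}-\frac{\gamma}{1-s}+\frac{\ii}{1+s}
 =\lambda-(\gamma+\ii)s+O(s^2).
 \label{eq:m}
\end{align}
Here $s$ is an increasing function of $|z|$, with $s=|z|^2+O(|z|^4)$. A
subscript $s$ denotes a derivative at fixed parameters. We have $A_s<0$,
$B_s<0$, and $A_{ss}<0<B_{ss}$. Also $A\to-\infty$ as $s\to1$, so forward
orbits are bounded. We write $A_0=A(0)$, $B_0=B(0)$, and
\begin{align}
 \kappa=\frac{ds}{d\ln|z|}=\frac{2s(1-s)}{1+s},\qquad
 \xi=\frac{B_s}{A_s}=\frac{(1-s)^2}{\gamma(1+s)^2}.
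\end{align}

The analysis rests on two functions of $s$. The first is the divergence of
Eq.~\eqref{eq:z}. Only the term $Az$ contributes to it, so it equals
\begin{align}
 T(s)=2A+\kappa A_s=2A-\frac{2\gamma s}{1-s^2}
 =2A_0-\frac{2\gamma s(2+s)}{1-s^2}.
 \label{eq:T}
\end{align}
The second is
\begin{align}
 D(s)=A^2+B^2-\eps^2=|m|^2-2\re(\bar mf)=2(m_1A+m_2B)-|m|^2,
 \label{eq:D}
\end{align}
which satisfies $D_s=2A_s(A+\xi B)$ and tends to $+\infty$ as $s\to1$. With
$\psi=\arg z$, Eq.~\eqref{eq:z} reads
\begin{align}
 \frac{d\ln|z|}{d\tau}=A-\eps\sin2\psi,\qquad \dot\psi=B-\eps\cos2\psi.
 \label{eq:polar}
\end{align}
Hence the pairs $\pm z$ of nonzero fixed points correspond one-to-one to the
roots of $D$ in $(0,1)$. At such a point the Jacobian of
Eq.~\eqref{eq:polar} is
\begin{align}
 M=\begin{pmatrix}\kappa A_s&-2B\\ \kappa B_s&2A\end{pmatrix},\qquad
 \tr M=T,\qquad \det M=\kappa D_s.
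 \label{eq:M}
\end{align}
The Jacobian $L$ of Eq.~\eqref{eq:z} at the origin has
\begin{align}
 \tr L=T(0)=2\Lambda-\frac E2\cos\delta,\qquad
 \det L=D(0)=|\lambda|^2-\frac E2(\Lambda\cos\delta-\Omega\sin\delta).
 \label{eq:L}
\end{align}
Both are affine functions of $(\re f,\mathrm{Im}\,f)$.

\subsection{Bifurcation curves and their types}\label{sec:bif}

We begin with the asynchronous state.

\begin{result}{(a) Hopf bifurcation.}
The origin undergoes a Hopf bifurcation on the set $E\cos\delta=4\Lambda$,
$\det L>0$. For $\cos\delta\ne0$, the inequality is
$\Omega^2-\Lambda^2+2\Lambda\Omega\tan\delta>0$. The first Lyapunov
coefficient is negative on the whole set, so the bifurcation is always
supercritical.
\end{result}

The location and the transversal crossing follow from Eq.~\eqref{eq:L}. For a
system $\dot u=-\omega v+P$, $\dot v=\omega u+Q$ in which $P$ and $Q$ begin
with cubic terms, the Lyapunov coefficient is
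$(P_{uuu}+P_{uvv}+Q_{uuv}+Q_{vvv})/16$ \cite[Sec.~3.4]{GH}. This is $1/16$ of
the Laplacian of the divergence at the origin. Equation~\eqref{eq:z} is odd,
so it takes this form after a linear change of coordinates, which leaves the
divergence unchanged. By Eq.~\eqref{eq:T}, the divergence is
$-4\gamma|z|^2+O(|z|^4)$. Its Hessian is negative definite, so its Laplacian
is negative in any linear coordinates.

\begin{result}{(b) Pitchfork bifurcation.}
The origin has a zero eigenvalue exactly when $E$ equals
\begin{align}
 \epf=\frac{2|\lambda|^2}{\Lambda\cos\delta-\Omega\sin\delta}.
\end{align}
A nondegenerate pitchfork bifurcation occurs there if $\tr L\ne0$ and
$\sigma:=\gamma A_0+B_0\ne0$. On the part where $\tr L<0$, the origin loses
stability, subcritically if $\sigma>0$ and supercritically if $\sigma<0$. On
that part, $\sigma>0$ holds whenever
\begin{align}
 \Omega>0\quad\text{and}\quad(\gamma\Omega-\Lambda)\epf<2|\lambda|^2.
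 \label{eq:sub}
\end{align}
\end{result}

Indeed, $\det L=|\lambda|^2(1-E/\epf)$ and $D(s)=\det L-2\sigma s+O(s^2)$.
Thus exactly one pair of fixed points branches off, with
$s\sim\det L/(2\sigma)$. By Eq.~\eqref{eq:M}, they are saddles if $\sigma>0$
and nodes if $\sigma<0$, with trace close to $\tr L$. At $E=\epf$, the last
form of Eq.~\eqref{eq:D} gives $\Lambda A_0+\Omega B_0=|\lambda|^2/2$, so
\begin{align}
 \Omega\sigma=\tfrac12|\lambda|^2+(\gamma\Omega-\Lambda)A_0.
\end{align}
If $\tr L<0$, then $-\epf/4\le A_0<0$, and Eq.~\eqref{eq:sub} gives
$\sigma>0$.

Condition \eqref{eq:sub} contains both sufficient conditions found for
$\Omega>0$ in Ref.~\cite{OK}. For $\Lambda\ge0$ their condition is
$\epf<\Omega/\gamma$, and the inclusion is immediate. For $\Lambda<0$ it is
$\epf<2|\lambda|^2\Omega/[\gamma(2|\lambda|^2+|\Lambda|+\Omega)]$. This bound
is at most $2|\lambda|^2/[\gamma(\Omega+1)]$, while
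$\gamma\Omega-\Lambda\le\gamma(\Omega+1)$.

We turn to the oscillation-death states.

\begin{result}{(c) Saddle--node bifurcation.}
Let $0<s<1$ and $m(s)\ne0$. A fixed point with $R^2=s$ and a zero eigenvalue
exists exactly when $n:=m_2-\xi m_1\ne0$ and
\begin{align}
 \frac E4e^{-\ii\delta}=m+(\xi-\ii)\frac{|m|^2}{2n}.
 \label{eq:SN}
\end{align}
On this curve a nondegenerate saddle--node bifurcation occurs for all but
finitely many $s$. Wherever $n>0$, it is nondegenerate and the node is stable.
\end{result}

The condition $D_s=0$ is $A=-\xi B$, and $D=0$ then becomes $2nB=|m|^2$.
Substitution in $f=m-A-\ii B$ gives Eq.~\eqref{eq:SN}, the complex form of
Eq.~(22) of Ref.~\cite{OK}. At a root of $D$ we have
$\partial D/\partial E=-|m|^2/E\ne0$. The bifurcation is therefore
nondegenerate if $T$ and
\begin{align}
 \tfrac12D_{ss}=A_s^2+B_s^2+AA_{ss}+BB_{ss}
 \label{eq:Dss}
\end{align}
are nonzero. If $n>0$, then $A<0<B$, so $T<0$ and every term of
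Eq.~\eqref{eq:Dss} is positive.

Along the curve, $T$ and $D_{ss}$ are rational in $s$, so it remains to see
that neither vanishes identically. As $s\to1$, $n$ tends to $\Omega'/2$ from
above. If $\Omega'\ge0$, then $n>0$ near $s=1$, and we are done. If
$\Omega'<0$, then along the curve $B=O((1-s)^{-2})$ and $A=O(1)$. Hence
$T\to-\infty$, and $A_s^2=\gamma^2(1-s)^{-4}$ dominates Eq.~\eqref{eq:Dss}.

\begin{result}{(d) Existence of oscillation death.}
Let $\Omega'\ge0$. A nonzero fixed point can exist only if
$E(1-\sin\delta)>2\Omega'$. If some $s_0\in[0,1)$ satisfies
\begin{align}
 E\cos\delta\le2K\cos\beta-\frac{4\gamma}{1-s_0},\qquad
 E(1-\sin\delta)>2\Omega'+2\,\frac{1-s_0}{1+s_0},
 \label{eq:suff}
\end{align}
then there is a fixed point with $R^2>s_0$.
\end{result}

Both statements come from
\begin{align}
 B\pm\eps=\frac{\Omega'}2+\frac{1-s}{2(1+s)}+\eps(\sin\delta\pm1).
 \label{eq:Bpm}
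\end{align}
A root of $D$ requires $B\le\eps$, which gives the necessary condition.
Equation~\eqref{eq:suff} says that $A(s_0)\ge0$ and $B(s_0)<\eps$. Then $A$
vanishes at some $s_1\ge s_0$, and $-\eps<B(s_1)<\eps$. Thus $D(s_1)<0$, and
$D$ has a root in $(s_1,1)$.

Appendix D of Ref.~\cite{OK} reaches this conclusion under a stronger
hypothesis, with $1+\cos\delta$ in place of $\cos\delta$. For $K>2\kc$ and
$\Omega'>0$, the choice $s_0=1-2\kc/K$ turns Eq.~\eqref{eq:suff} into
\begin{align}
 E\cos\delta\le K\cos\beta,\qquad E(1-\sin\delta)>2\Omega'(1+\eta),\qquad
 \eta=\frac{\kc}{(K-\kc)\Omega'}.
 \label{eq:eta}
\end{align}
The main text of Ref.~\cite{OK} prints a smaller $\eta$.
Appendix~\ref{app:qual} shows that the printed value is incorrect and that
the exceptions in (c) are unavoidable.

\begin{result}{(e) Hopf curve of the oscillation-death states.}
A fixed point with $R^2=s\in(0,1)$ and nonzero purely imaginary eigenvalues
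exists exactly when $\frac E4e^{-\ii\delta}=m-A-\ii B$, where
\begin{align}
 A=\frac{\gamma s}{1-s^2},\qquad 2m_2B=|m|^2-2m_1A,\qquad A+\xi B<0.
\end{align}
\end{result}

These three conditions are $T=0$, $D=0$, and $D_s>0$, so (e) follows from
Eq.~\eqref{eq:M}. The last result concerns the point where the curves of (a)
and (b) meet.

\begin{result}{(f) Codimension-two point.}
Let $\Omega\ne0$. Then $\tr L=\det L=0$ exactly at
$Ee^{-\ii\delta}=-2\ii\lambda^2/\Omega$. The normal form there is
\begin{align}
 \ddot U=\frac{|\lambda|^2}{\Omega}U^3-4\gamma U^2\dot U+O_5,
 \label{eq:TB}
\end{align}
where $O_5$ denotes terms of degree at least five. A curve of heteroclinic
bifurcations issues from this point if $\Omega>0$, and a curve of
bifurcations through a pair of homoclinic orbits if $\Omega<0$.
\end{result}

By Eqs.~\eqref{eq:T} and \eqref{eq:D}, the two conditions mean $A_0=0$ and
$2B_0=|\lambda|^2/\Omega$. Thus $f=\lambda-\ii B_0=-\ii\lambda^2/(2\Omega)$
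and $\eps=|B_0|$. If $B_0<0$, we use $\ii z$ in place of $z$, which reverses
the sign of the $\bar z$ term. In both cases
$\dot z=\ii B_0(z-\bar z)-(\gamma+\ii)|z|^2z+O_5$, that is,
\begin{align}
 \dot x=-2B_0y-(\gamma x-y)(x^2+y^2)+O_5,\qquad
 \dot y=-(x+\gamma y)(x^2+y^2)+O_5.
\end{align}
Take $\dot x$ as the second coordinate and differentiate the first equation:
\begin{align}
 \ddot x=2B_0x^3-(\gamma+3\gamma)x^2\dot x+c_1x\dot x^2+c_2\dot x^3+O_5.
\end{align}
The constants $c_1$ and $c_2$ need not be computed, because
$U=x-c_1x^3/6-c_2x^2\dot x/2$ removes these two terms and changes no other
cubic term. This proves Eq.~\eqref{eq:TB}.

The last assertion follows from the standard unfolding theorem, which is also
used in Ref.~\cite{OK}; see \cite[Sec.~7.3]{GH} and \cite[Chap.~4]{CLW}. It
concerns a smooth two-parameter family of odd planar vector fields with
normal form $\ddot U=d_1U^3+d_2U^2\dot U+O_5$, $d_2<0$, for which the trace
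and determinant at the origin are local coordinates on the parameter plane.
Such a family has the heteroclinic curve if $d_1>0$ and the double homoclinic
curve if $d_1<0$. The hypothesis on the parameters holds by Eq.~\eqref{eq:L},
since $\Omega\ne0$. The classification is now proved.

\subsection{Phase diagram for $\Omega'\ge0$}\label{sec:global}

To pass from bifurcation curves to phase diagrams, Ref.~\cite{OK} checks the
stability of the oscillation-death states numerically and searches
numerically for further limit cycles. For $\Omega'\ge0$, both steps can be
replaced by proofs. In this case $m_2>0$ on $[0,1)$, and we define
$E_*(\delta)\in(0,\infty]$ by
\begin{align}
 \frac{2}{E_*}=\sup_{0\le s<1}\re\frac{e^{-\ii\delta}}{m(s)}.
\end{align}
Since $1/m\to0$ as $s\to1$, the supremum is nonnegative, and it is attained
if it is positive. We have $D=|m|^2[1-2\re(f/m)]$. Thus $D>0$ on $[0,1)$ for
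$E<E_*$, and $D$ takes a negative value exactly when $E>E_*$.

\begin{result}{(g) Global dynamics.}
Let $\Omega'\ge0$.
\begin{enumerate}
\item There is at most one periodic orbit. If it exists, then
$E\cos\delta<4\Lambda$, and the orbit surrounds the origin and is hyperbolic
and attracting.
\item For $E<E_*$, the origin attracts every orbit if
$E\cos\delta\ge4\Lambda$. Otherwise a limit cycle attracts every orbit except
the origin.
\item For $E>E_*$, nonzero fixed points exist, and the pair with the largest
$R$ is linearly stable. If $E_*$ is finite, then either $E_*=\epf$ or a
nondegenerate saddle--node bifurcation with a stable node occurs at $E_*$.
\item Every neighborhood of the point in (f) contains parameters at which
stable oscillation death coexists with the stable asynchronous state, and
others at which it coexists with the stable limit cycle.
\end{enumerate}
\end{result}

Item 1 is proved in Appendix~\ref{app:cycle}. It excludes saddle--node
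bifurcations of limit cycles.

For item 2, the origin is the only fixed point, and $\det L>0$. It is
asymptotically stable if $\tr L\le0$, the case of equality being covered by
(a), and it is repelling otherwise. The Poincar\'e--Bendixson theorem and
item 1 give the claim.

For item 3, let $s^*>0$ be the largest root of $D$, so that $D_s(s^*)\ge0$.
If $A(s^*)>0$, then (d), with $s_0$ slightly above $s^*$, would give a larger
root. Hence $A(s^*)\le0$ and $T(s^*)<0$. Suppose that $D_s(s^*)=0$. Then
$A=-\xi B$ at $s^*$, so $A(s^*)<0<B(s^*)$. The function
\begin{align}
 \ell(s)=A(s^*)A(s)+B(s^*)B(s)
\end{align}
is then convex, with $\ell(s^*)=\eps^2$ and $\ell_s(s^*)=0$. By the
Cauchy--Schwarz inequality, $\eps|A+\ii B|\ge\ell\ge\eps^2$, so $D\ge0$
everywhere. This is impossible for $E>E_*$, which proves linear stability. At
$E=E_*\ne\epf$, the function $D$ is nonnegative and has a positive root. Its
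largest root therefore has $D_s=0$ and $B>0$, and (c) applies with $n>0$.

For item 4, note that $\Omega>0$. At the point in (f) we have $D(0)=0$ and
$D_s(0)=-2B_0<0$. Thus $D$ takes a negative value for all nearby parameters,
and item 3 applies to them. The Hopf curve ends at this point, and by (a) its
two sides supply the two kinds of bistability.

\section{Minimal feedback strength}

Let $\Lambda>0$, so that the population synchronizes without feedback.
Minimizing $E=4|f|$ means finding the point of a region of the $f$ plane that
is closest to $0$.

Suppose that $\Omega\ne0$. By Eq.~\eqref{eq:L}, the origin is linearly stable
exactly in the wedge $\re f>\Lambda$, $2\re(\bar\lambda f)<|\lambda|^2$. The
closest point of the closed wedge is its vertex, given in (f), or the foot of
the perpendicular to one of its edges. The two feet are $\Lambda$ and
$\lambda/2$. The second never lies in the closed wedge. The first does
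exactly when $\Lambda\le|\Omega|$, and it is then the closest point. The
infimum of $E$ and the corresponding offset are therefore
\begin{align}
 (E_\mathrm{async},\delta_\mathrm{async})=
 \begin{cases}
 (4\Lambda,\ 0),&\Lambda\le|\Omega|,\\[4pt]
 \left(\dfrac{2|\lambda|^2}{|\Omega|},\
 \dfrac{\Omega}{|\Omega|}\arcsin\dfrac{\Lambda^2-\Omega^2}{|\lambda|^2}\right),
 &\Lambda>|\Omega|,
 \end{cases}
\end{align}
as in Ref.~\cite{OK}. For $\Omega=0$ the wedge is empty.

For oscillation death, let $\Omega'\ge0$. The equation $D(s)=0$ says that $f$
is equidistant from $0$ and $m(s)$, so it requires $|f|\ge|m(s)|/2$.
Conversely, $f=c\,m(s)$ with $c>1/2$ gives $D(s)<0$ and hence, by (g), a
stable oscillation-death state. The infimum of $E$ is thus
\begin{align}
 E_\mathrm{death}=2\min_{0\le s<1}|m(s)|,
\end{align}
with $\delta_\mathrm{death}=-\arg m$ at a minimizer. Both $m_1$ and $m_2$ are
positive and decreasing until $m_1$ vanishes at $s=1-\kc/K$. A minimizer
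therefore has $s\ge1-\kc/K$ and $m_1=-\xi m_2$, so
$\delta_\mathrm{death}=-\pi/2-\arctan\xi$. Using $m_2>\Omega'/2$ and
evaluating $m_2$ and $\xi$ at $1-\kc/K$, we find
\begin{align}
 0<E_\mathrm{death}-\Omega'\le\frac{\kc}{2K-\kc},\qquad
 \left|\delta_\mathrm{death}+\frac\pi2\right|
 \le\frac{\kc^2}{\gamma(2K-\kc)^2}.
\end{align}
These inequalities bound the errors of the approximations
$E_\mathrm{death}\approx\Omega'$ and $\delta_\mathrm{death}\approx-\pi/2$ of
Ref.~\cite{OK}.

\section{Conclusion and discussion}

In the variable $r$, the cubic terms depend on the coupling and the feedback,
and each bifurcation calls for its own computation. In the variable $z$, the
only cubic term is $-(\gamma+\ii)|z|^2z$. The criticality of the Hopf
bifurcation then follows from the sign of the divergence, the pitchfork and
saddle--node bifurcations from the roots of $D$, and the codimension-two
normal form from one differentiation.

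The substitution uses only that $h$ is real-linear in $r$, so it also applies
to the reduced equations of
Refs.~\cite{Chandrasekar2020,Manoranjani2021,Buzanello2022}. In particular,
Eq.~\eqref{eq:T} and Bendixson's criterion exclude periodic orbits whenever
the asynchronous state is linearly stable. The coexistence of these two
states, reported numerically in Ref.~\cite{Manoranjani2021}, therefore cannot
occur in the reduced equation.

Some findings of Ref.~\cite{OK} remain numerical. They are the course of the
heteroclinic curve far from the codimension-two point, the part of the
saddle--node curve on which the bifurcation takes place on an invariant
circle, and the behavior of finite populations and of other oscillator
models. We also make no claim that the periodic orbit is unique when
$\Omega'<0$.

\appendix

\section{Uniqueness and stability of the limit cycle}\label{app:cycle}

We prove item 1 of (g). In real form, Eq.~\eqref{eq:z} is
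\begin{align}
 \dot x=Ax-(B+\eps)y,\qquad \dot y=(B-\eps)x+Ay.
 \label{eq:xy}
\end{align}
In this appendix we regard $A$ and $B$ as strictly decreasing functions of
$p=|z|^2$. Let $\Gamma$ be a periodic orbit. Bendixson's criterion and
Eq.~\eqref{eq:T} force $A_0>0$, that is, $E\cos\delta<4\Lambda$. Hence $A$
has a zero $p_0>0$.

Consider the outermost point at which a ray from the origin meets $\Gamma$.
The rest of the ray lies outside $\Gamma$. At that point, therefore,
$\dot\psi\ge0$ if $\Gamma$ runs counterclockwise, and $\dot\psi\le0$ if it
runs clockwise.

\emph{A counterclockwise orbit surrounds the origin and is hyperbolic and
attracting.} By Eq.~\eqref{eq:polar}, $\dot\psi$ strictly decreases outward
along each ray. Thus $\dot\psi\ge0$ on $\Gamma$, and $\dot\psi>0$ at every
nonzero point inside it. A periodic orbit encloses a fixed point, so $\Gamma$
encloses the origin and no other fixed point.

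We next use an auxiliary function, as in the Dulac--Cherkas method
\cite{Gasull2013}. Put
\begin{align}
 V=\eps(y^2-x^2)+p_0B(p_0)+\int_{p_0}^pB(q)\,dq,\qquad
 W=p\dot\psi-V=\int_{p_0}^pq\,\frac{dB}{dq}\,dq.
\end{align}
Both $W$ and $A$ have the sign of $p_0-p$. Equation~\eqref{eq:xy} gives
\begin{align}
 \dot V=2Ap\dot\psi=2AV+2AW.
 \label{eq:V}
\end{align}
If $A$ had no zero on $\Gamma$, then $V$ would be monotone and nonconstant
along it, which is impossible. We may thus start at a point of $\Gamma$ with
$p=p_0$, where $V$ takes the value $V_0=p_0\dot\psi\ge0$. Integrating
Eq.~\eqref{eq:V} over one period gives
\begin{align}
 V_0\left(e^{-2\oint A\,d\tau}-1\right)
 =\oint2AW\,e^{-2\int_0^\tau A\,d\tau'}\,d\tau.
\end{align}
If $\oint A\,d\tau>0$, the left side is nonpositive and the right side is
positive. Hence $\oint A\,d\tau\le0$. Since $T<2A$ on $\Gamma$, the Floquet
multiplier $\exp\oint T\,d\tau$ is less than one.

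\emph{There is no clockwise orbit.} By Eq.~\eqref{eq:Bpm} and $\Omega'\ge0$,
\begin{align}
 B+\eps=c+\frac{1}{2\sqrt{1+4p}},\qquad
 c=\frac{\Omega'}2+\eps(1+\sin\delta)\ge0.
 \label{eq:Bp}
\end{align}
On the $y$ axis $\dot\psi=B+\eps>0$, so a clockwise orbit $\Gamma$ cannot
meet that axis. By the symmetry $z\to-z$, we may assume that it lies in
$x>0$. There are three cases.

First, suppose that $\Gamma$ lies in $y\le0$. The divergence of
Eq.~\eqref{eq:polar} is $\kappa A_s+2\eps\sin2\psi$, which is negative for
$-\pi/2<\psi\le0$. This contradicts Bendixson's criterion.

Second, suppose that $\Gamma$ lies in $y\ge0$. For fixed $x>0$ and $y\ge0$,
$Ax$ decreases with $y$, and $(B+\eps)y$ increases by Eq.~\eqref{eq:Bp}. So
$\dot x$ strictly decreases with $y$. On a vertical line through its
interior, however, a clockwise orbit has $\dot x\le0$ at the lowest
intersection and $\dot x\ge0$ at the highest. This is a contradiction.

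Third, suppose that $y$ takes both signs on $\Gamma$. By Eq.~\eqref{eq:xy},
the derivative of $y\exp(-\int A\,d\tau)$ has the sign of $B-\eps$. During an
excursion into $y>0$, this function starts at zero, is positive, and returns
to zero. Hence $B-\eps$ is positive at some interior time and negative at a
later one. In between, $p$ reaches the unique root $p_1$ of $B=\eps$ with
$\dot p\ge0$, and Eq.~\eqref{eq:polar} gives $A(p_1)\ge\eps\sin2\psi>0$. An
excursion into $y<0$ gives $A(p_1)<0$ in the same way, a contradiction.

\emph{Uniqueness.} Two periodic orbits would be nested and would bound a
compact invariant annulus without fixed points. Take a nonperiodic point in
this annulus. By the Poincar\'e--Bendixson theorem, its backward orbit
approaches a periodic orbit. This is impossible, because every periodic orbit
is hyperbolic and attracting.

\section{The qualifications in results (c) and (d)}\label{app:qual}

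Neither exception in (c) can be dropped. If $m(s)=0$ for some $s\in(0,1)$,
then $D(s)=0$ for every $f$, so the corresponding fixed points never
disappear. This happens only when $K>\kc$ and the collective frequency
without feedback, $1+K\sin\beta-\gamma\tan\beta$, is zero.

Degenerate points also occur on the curve \eqref{eq:SN}. Fix $\gamma$ and
$s$. The equations $D_s=D_{ss}=0$ form an inhomogeneous linear system for
$(A,B)$, which is solvable because $A_sB_{ss}-B_sA_{ss}<0$. Take its
solution, and put $\eps=|A+\ii B|$, $\delta=0$, and $m=A+\ii B+\eps$. Since
$A=-\xi B\ne0$, we have $m_1>0$. Equation~\eqref{eq:m} then determines
admissible $K$ and $\beta$, for which $D$ has a root of multiplicity at least
three.

Equation~(28) of Ref.~\cite{OK} has $2K-\kc$ where Eq.~\eqref{eq:eta} has
$K-\kc$. The latter is what Appendix D of that paper yields, and the
criterion is false with the former. Take $\gamma=0.25$, $\beta=\delta=0$,
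$K=5$, and $E=2.12$. The printed conditions read $40/19<E<5/2$ and are
satisfied. Here $\eps=0.53$, $A=1.97-0.25/(1-s)$, and $B=1/(1+s)$. A root of
$D$ requires $B\le0.53$, hence $1-s<0.114$ and $A<-0.2$. But then
$D>0.2^2+0.5^2-0.53^2>0$, so there is no nonzero fixed point.

\end{document}
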